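# When first order potential reduction finds a solution of maximal support

Claude

*Autonomous unpublished manuscript*

## 1 Problem and question

This note concerns the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad x\ge 0 \tag{1}$$

and its potential function

$$\phi=g+h,\qquad g(x)=\rho\log f(x),\qquad h(x)=-\sum_j\log x_j . \tag{2}$$

**Assumptions I**

(A1) $f$ is convex on $\mathbb R^n$ and $\nabla f$ is $L$-Lipschitz.

(A2) $f\ge0$ on $\mathbb R^n$, and the solution set $S=\{x\ge0: f(x)=0\}$ is nonempty.

(A3) $\rho>n$.

Skajaa [15] applied the proximal gradient algorithm (PG-algorithm) to the splitting (2) and bounded the number of iterations needed to reach $f\le\epsilon$. Ye [17] analysed a related method on the simplex. We ask *which* solution the PG-algorithm finds.

A solution $\bar x$ has *maximal support* if $\bar x_j>0$ whenever some solution has a positive $j$'th entry. For a least squares objective $f(x)=\frac12\|Ax-b\|^2$, these solutions form the relative interior of $S$. If $Ax=b$, $x\ge0$ are the optimality conditions of a linear program, they are the strictly complementary solutions [9]. Classical interior-point methods find such solutions [10], while projection-type first order methods often do not, see e.g. [13]. Does the barrier in $\phi$ give the PG-algorithm this property?

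It does not, but an arbitrarily weak singularity in the metric repairs this. Replace the squared distance in the prox-operator by the Bregman distance of a kernel $\psi$ whose second derivative is nonincreasing and at least one. Call the kernel

- *regular* if $\psi''(0+)<\infty$, as in [15], where $\psi(y)=y^2/2$;
- *intermediate* if $\psi''(0+)=\infty$ and $\psi'(0+)>-\infty$;
- *steep* if $\psi'(0+)=-\infty$.

Theorems 1 and 2 determine when maximal support is guaranteed:

| | regular | intermediate | steep |
|---|---|---|---|
| mirror descent (no barrier), least squares | no | no | yes |
| PG-algorithm, $f$ with a Hölder error bound | no | **yes** | yes |
| PG-algorithm, no error bound | no | no | yes |

The last column follows from a classical argument for Bregman methods, see e.g. [1, 12]. Steepness is known to slow convergence at the boundary [2]. With bounded steps, no steep kernel solves all least squares problems in $\mathcal O(\epsilon^{-\alpha})$ iterations with $\alpha<1/2$. A suitable intermediate kernel needs only $\mathcal O(\log^2(1/\epsilon))$ (Theorem 3). For one intermediate kernel we bound the positive entries of the limit from below (Theorem 4). The middle entry of the table also holds for semidefinite constraints (Theorem 5).

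The other usual way of selecting a solution is a vanishing penalty whose weights have infinite sum, see e.g. [5]. It does not apply here, because our barrier weights are summable. For linear systems, maximal support can also be obtained by solving an auxiliary linear program [8]. We make no comparison of speed with that approach.

## 2 Potential reduction with a general kernel

### 2.1 Description of algorithm

Scalar functions act on vectors entrywise, $\|\cdot\|$ is the 2-norm, and $e$ is the vector of ones.

**Assumptions II**

(A4) $\psi$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Moreover $\psi''\ge1$ and $\psi''$ is nonincreasing.

(A5) $0<s_k\le1/L$ and $\sum_k s_k=\infty$.

Define the Bregman distance and its symmetrization by

$$D(u,x)=\sum_j\big(\psi(u_j)-\psi(x_j)-\psi'(x_j)(u_j-x_j)\big),$$

$$Q(u,x)=D(u,x)+D(x,u)=(\psi'(u)-\psi'(x))^T(u-x).$$

Starting from $x^0=e$, the PG-algorithm takes the Bregman proximal gradient step (see e.g. [3])

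$$x^+=\operatorname{argmin}_w\Big(\nabla g(x)^Tw+h(w)+\frac1tD(w,x)\Big),\qquad t=\frac{s f(x)}{\rho},$$

with $s=s_k$ and $t=t_k$ at iteration $k$. Equivalently,

$$\psi'(x_j^+)-\frac{t}{x_j^+}=\psi'(x_j)-s[\nabla f(x)]_j,\qquad j=1,\dots,n. \tag{3}$$

The left side of (3) is an increasing bijection from $(0,\infty)$ to $\mathbb R$. An iteration therefore costs one evaluation of $f$ and $\nabla f$, and $n$ scalar equations. If $f(x)=0$, we put $t=0$ and $x^+=x$.

For $\psi(y)=y^2/2$ this is the algorithm of [15], and $s\le1/L$ is the step condition of its Lemma 1. By *mirror descent* we mean the step without barrier, $x^+=\operatorname{argmin}_{w\ge0}\big(s\nabla f(x)^Tw+D(w,x)\big)$.

From $\psi''\ge1$ we have

$$\|u-x\|^2\le 2D(u,x),\qquad \|u-x\|^2\le Q(u,x). \tag{4}$$

We also use the three-point identity [6]

$$D(u,x)-D(u,y)=D(y,x)+(\psi'(y)-\psi'(x))^T(u-y). \tag{5}$$

### 2.2 Convergence of the iterates

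Assumptions (A1)–(A5) are in force from here on.

**Lemma 1.** *For every $u\in S$,*

$$D(u,x^+)\le D(u,x)-t\Big(\rho-n+\sum_j\frac{u_j}{x_j^+}\Big). \tag{6}$$

*Proof.* Put $d=x^+-x$. By (A2) we have $\nabla f(u)=0$, so [14, Theorem 2.1.5] gives $\nabla f(x)^T(x-u)\ge f(x)+\|\nabla f(x)\|^2/(2L)$. Completing the square,

$$s\nabla f(x)^T(x^+-u)\ge sf(x)-\frac{sL}2\|d\|^2\overset{(4)}{\ge}\rho t-D(x^+,x).$$

Therefore

$$\begin{aligned}
D(u,x)-D(u,x^+)&\overset{(3),(5)}{=}D(x^+,x)+s\nabla f(x)^T(x^+-u)-t\sum_j\Big(1-\frac{u_j}{x_j^+}\Big)\\
&\ \ \ge\ t\Big(\rho-n+\sum_j\frac{u_j}{x_j^+}\Big).\qquad\square
\end{aligned}$$

The first part of the next lemma is the Bregman form of [15, Lemma 2].

**Lemma 2.** *If $f(x)>0$, then*

$$\phi(x^+)\le\phi(x)-\frac{Q(x^+,x)}{2t}\qquad\text{and}\qquad Q(x^+,x)\le2(\rho+n)t. \tag{7}$$

*Proof.* Write $d=x^+-x$ and $Q=Q(x^+,x)$. From $\log y\le y-1$ and (A1),

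$$t\big(g(x^+)-g(x)\big)\le s\nabla f(x)^Td+\tfrac12\|d\|^2 .$$

Convexity gives $h(x^+)-h(x)\le\nabla h(x^+)^Td$, and (3) gives

$$s\nabla f(x)^Td+t\nabla h(x^+)^Td=-Q.$$

Together with (4), this proves the first claim.

Since $f\ge0$, we have $\|\nabla f\|^2\le2Lf$, and hence

$$\|s\nabla f(x)\|^2\le2\rho t. \tag{8}$$

Also $-\nabla h(x^+)^Td\le n$. Thus $Q\le\frac12\|s\nabla f(x)\|^2+\frac12\|d\|^2+nt\le(\rho+n)t+\frac12Q$. □

For each $u\in S$, Lemma 1 confines the iterates to

$$\mathcal B_u=\{x\ge0:\ \|x-u\|^2\le2D(u,e)\}.$$

So we need no assumption on the level sets of $\phi$.

**Proposition 1.** *We have $\sum_kt_k<\infty$, and $x^k$ converges to a point $\bar x\in S$.*

*Proof.* Summability follows from (6) and (A3). By (A5), $\liminf f(x^k)=0$, so a subsequence converges to some $\bar x\in S$. Along it $D(\bar x,x^k)\to0$. For the entries with $\bar x_j=0$, this holds because $D(0,y)=\int_0^yz\psi''(z)\,dz$ is finite and so tends to zero with $y$. By (6), $D(\bar x,x^k)$ is nonincreasing, so the whole sequence converges. □

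### 2.3 Support of the limit

We now add a Hölder error bound.

**Assumption III**

(A6) On each bounded subset of the orthant, $f(x)\ge\sigma\operatorname{dist}(x,S)^q$ for some $\sigma>0$ and $q\ge1$.

This holds for every semialgebraic $f$ by the Łojasiewicz inequality [4, Corollary 2.6.7]. For least squares it holds with $q=2$ by Hoffman's bound [11].

When the kernel is not steep, we add a linear function to it so that $\psi'(0)=0$. This leaves $D$ unchanged. Then $D$ and $Q$ are continuous on the closed orthant. Since $\psi'$ is concave, the function

$$\kappa(y)=\psi'(y)/y$$

is nonincreasing, $\kappa\ge\psi''$, and

$$|\psi'(y)-\psi'(b)|\le\kappa(b)\,|y-b|\qquad(b>0,\ y\ge0). \tag{9}$$

We measure lengths in the coordinates $\Omega(y)=\int_0^y\sqrt{\psi''(z)}\,dz$, which flatten the Hessian metric. Such reparametrizations are familiar for Bregman methods, see e.g. [7]. By the Cauchy–Schwarz inequality,

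$$\|\Omega(x)-\Omega(y)\|^2\le Q(x,y). \tag{10}$$

Put

$$D_k=D(\bar x,x^k),\qquad R_k=\|\Omega(x^k)-\Omega(\bar x)\|,\qquad T_k=\sum_{i\ge k}t_i .$$

**Lemma 3.** *Suppose the kernel is not steep. Let $u\in S$ and $\Gamma=2\max_{x\in\mathcal B_u}\|\psi'(x)\|$. Then*

$$|R_{k+1}-R_k|\le\sqrt{2(\rho+n)t_k}, \tag{11}$$

$$(R_k-R_{k'})^2\le2T_k\big(\phi(x^k)-\phi(x^{k'})\big)\quad\text{if }k'\ge k\text{ and }f(x^{k'})>0, \tag{12}$$

$$R_k^4\le8\Gamma^3\operatorname{dist}(x^k,S). \tag{13}$$

*Proof.* By (10), $|R_{i+1}-R_i|^2\le Q(x^{i+1},x^i)$. The second part of (7) gives (11). The first part gives

$$|R_{i+1}-R_i|\le\sqrt{2t_i\big(\phi(x^i)-\phi(x^{i+1})\big)},$$

and (12) follows by summing and applying the Cauchy–Schwarz inequality.

Let $w$ be the Euclidean projection of $x^k$ on $S$. It lies in $\mathcal B_u$, where $Q(x,y)\le\Gamma\|x-y\|$. Hence

$$D(w,\bar x)\overset{(6)}{\le}D(w,x^k)\le\Gamma\operatorname{dist}(x^k,S).$$

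By (4) and the triangle inequality, $\|x^k-\bar x\|^2\le8\Gamma\operatorname{dist}(x^k,S)$. Finally, (10) gives $R_k^2\le\Gamma\|x^k-\bar x\|$, which proves (13). □

The next lemma shows that a limit with deficient support leaves very little total step length.

**Lemma 4.** *Suppose the kernel is intermediate and $\bar x_j=0<u_j$ for some $u\in S$. Then $T_k=o(D_k)$.*

*Proof.* Sum (6) from $k$ to infinity, and apply (5) with $y=\bar x$. This gives

$$\sum_{i\ge k}\frac{t_iu_j}{x_j^{i+1}}+(\psi'(x^k)-\psi'(\bar x))^T(u-\bar x)\le D_k. \tag{14}$$

This inequality does not use $\bar x_j=0$.

An index $l$ with $\bar x_l=0$ contributes $u_l\psi'(x_l^k)\ge0$ to the inner product. By (9) and (4), an index with $\bar x_l>0$ contributes $\mathcal O(\sqrt{D_k})$. So, for a constant $C$,

$$\psi'(x_j^k)+\sum_{i\ge k}\frac{t_i}{x_j^{i+1}}\le C\sqrt{D_k}. \tag{15}$$

Since $x_j^k\to0$ and $\kappa(0+)=\infty$, the first term gives $x_j^k=o(\sqrt{D_k})$. As $D_k$ is nonincreasing, also $\sup_{i\ge k}x_j^{i+1}=o(\sqrt{D_k})$. The second term now gives

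$$T_k\le C\sqrt{D_k}\,\sup_{i\ge k}x_j^{i+1}=o(D_k).\qquad\square$$

By (12), covering the remaining distance with so little step length forces a very large drop in the potential. The error bound rules this out.

**Theorem 1.** *The limit $\bar x$ has maximal support if the kernel is intermediate and (A6) holds, or if the kernel is steep.*

*Proof.* For a steep kernel and $u_j>0$, we have $D(u_j,y)\to\infty$ as $y\to0$. So (6) keeps $x_j^k$ away from zero. This is the classical argument, and it does not need the barrier.

Let the kernel be intermediate, and suppose $\bar x_j=0<u_j$ for some $u\in S$. The iterates are positive, so none equals $\bar x$. Hence $R_k>0$ and $f(x^k)>0$ for all $k$.

We first compare $D_k$ with $R_k$. Since $\psi''$ is nonincreasing, $\Omega(z)\ge z\Omega'(z)$. Therefore

$$D(0,y)=\int_0^yz\,\Omega'(z)^2\,dz\le\tfrac12\Omega(y)^2 .$$

For $b>0$, (9) and $\Omega'\ge1$ give $D(b,y)\le Q(b,y)\le\kappa(b)(\Omega(y)-\Omega(b))^2$. Thus

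$$D_k=\mathcal O(R_k^2). \tag{16}$$

By Lemma 4, $T_k=o(R_k^2)$. By (11), $R_{k+1}/R_k\to1$.

Let $k_0=0$, and let $k_{m+1}$ be the first index after $k_m$ with $R_{k_{m+1}}\le R_{k_m}/2$. Then $R_{k_{m+1}}/R_{k_m}\to1/2$, so

$$\frac1m\log R_{k_m}\to-\log2. \tag{17}$$

On the other hand,

$$\phi(x^{k_m})-\phi(x^{k_{m+1}})\overset{(12)}{\ge}\frac{R_{k_m}^2}{8T_{k_m}}\to\infty .$$

Since $h$ is bounded below on $\mathcal B_u$, it follows that $\frac1m\log f(x^{k_m})\to-\infty$. But (A6) and (13) give $f(x^k)\ge\sigma(8\Gamma^3)^{-q}R_k^{4q}$, which contradicts (17). □

### 2.4 Counterexamples

For a kernel that is not steep, Theorem 1 uses the unbounded curvature, the error bound and the barrier. None of them can be dropped.

**Theorem 2.** *Let $n=2$, and fix a kernel that is not steep. Consider the following cases.*

1. *The PG-algorithm, with a regular kernel and a least squares objective.*
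2. *The PG-algorithm, with an objective that need not satisfy (A6).*
3. *Mirror descent, with a least squares objective.*

*In each case there is an $f$ satisfying (A1) and (A2) that has a strictly positive solution, and for which the iterates converge to $(0,\frac12)$. This holds for all steps satisfying (A5) and, in cases 1 and 2, for every $\rho>2$.*

*Proof.* Let $\chi$ be the inverse of $\psi'$. It is increasing and $1$-Lipschitz, with $\chi(0)=0$. Put $c=2\psi'(1)\ge2$. In case 1, let $K=\psi''(0+)$ and $a=1/(8K)$. Otherwise let $a=1/(4c)$. In all cases $a\le1/8$ and $ac\le1/4$.

Write

$$z=x_2-\tfrac12,\qquad r=x_1+az,\qquad f(x)=F(r).$$

Here $F$ will be even and convex, with Lipschitz derivative, and will vanish only at zero. Then $S$ is the segment from $(0,\frac12)$ to $(\frac a2,0)$. The set

$$W=\{x\ge0:\ z>0,\ \psi'(x_1)\le cz\}$$

contains $e$, and its closure meets $S$ only at $(0,\frac12)$. We show that the iterates stay in $W$.

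Let $x\in W$ and $p=sF'(r)$. By (A5), $0<p\le r$. In all cases $\psi'(x_2^+)\ge\psi'(x_2)-ap$, so $z^+\ge z-ap$. Since $x_1\le\psi'(x_1)\le cz$, we have $r\le\frac{17}{16}cz$, and hence

$$c(z-ap)\ge\tfrac{16}{17}r-\tfrac14r>\tfrac12r. \tag{18}$$

In particular $z^+>0$. It remains to prove that

$$x_1^+\le\zeta:=\chi\big(c(z-ap)\big).$$

Note that $\psi'(\zeta)\ge\psi'(x_1)-p/4$.

For the PG-algorithm it suffices to have

$$F(r)/F'(r)\le\zeta. \tag{19}$$

Indeed, (19) gives $t/\zeta\le p/\rho<p/2$. Hence $\psi'(\zeta)-t/\zeta\ge\psi'(x_1)-p$, and (3) yields $x_1^+\le\zeta$. Convergence then follows from Proposition 1.

*Case 1.* Take $F(r)=r^2/2$. We have $\chi(cz)\ge x_1$ and $\chi(cz)\ge cz/K\ge16az$, so $\chi(cz)\ge\frac{16}{17}r$. Therefore $\zeta\ge\chi(cz)-r/4>r/2$, which is (19).

*Case 2.* Whatever $F$ is, Lemma 1 gives $r\le\bar r:=2\sqrt{D((0,\frac12),e)}$ along the iterates. Put $\theta(r)=\frac12\chi(r/2)$ and

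$$F(r)=\exp\Big(-\int_r^{\bar r}\frac{dy}{\theta(y)}\Big),\qquad 0<r\le\bar r .$$

Since $0<\theta'\le1/4$, we have

$$0<F''=(1-\theta')F/\theta^2\le F/\theta^2,\qquad \big(\log(F/\theta^2)\big)'=(1-2\theta')/\theta>0 .$$

So $F/\theta^2$ and $F''$ are bounded, and $F(0+)=F'(0+)=0$. Extend $F$ by its tangent beyond $\bar r$, and then evenly. Now $F/F'=\theta(r)\le\zeta$ by (18).

*Case 3.* Take $F(r)=r^2/2$. Then $\psi'(x_1^+)=\max\{\psi'(x_1)-p,0\}\le\psi'(\zeta)$. Both coordinates are nonincreasing, and $\psi'(x_2)$ drops by $asr$ in each step. By (A5), $r\to0$. □

For the algorithm of [15], case 1 is the system

$$16x_1+2x_2=1,\qquad x\ge0 .$$

The constant step $t=\epsilon/(\rho L)$ used there satisfies $s\le1/L$ until $f\le\epsilon$. Its output therefore lies in $W$, within $8\sqrt{2\epsilon}$ of the vertex $(0,\frac12)$.

### 2.5 Complexity

We first record what unbounded curvature must cost.

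**Proposition 2.** *Let $n=1$ and $f(x)=x^2/2$, and let $N(\epsilon)$ be the first $k$ with $f(x^k)\le\epsilon$. For a steep kernel, with or without the barrier, $N(\epsilon)$ is not $\mathcal O(\epsilon^{-\alpha})$ for any $\alpha<1/2$. For the PG-algorithm with an intermediate kernel, $N(\epsilon)$ is not $\mathcal O(\log(1/\epsilon))$.*

*Proof.* The iterates are positive and decrease to zero. For the PG-algorithm this follows from (6) with $u=0$ and Proposition 1. They satisfy $\psi'(x^{k+1})\ge\psi'(x^k)-x^k$, so

$$\tau_k:=\sum_{i\ge k}x^i\ge\psi'(x^k)-\psi'(0+).$$

For a steep kernel the sum diverges, whereas $N(\epsilon)=\mathcal O(\epsilon^{-\alpha})$ with $0<\alpha<1/2$ would give $x^k=\mathcal O(k^{-1/(2\alpha)})$.

For an intermediate kernel, $N(\epsilon)=\mathcal O(\log(1/\epsilon))$ would make $\tau_k$ decay geometrically. But $\tau_{k+1}/\tau_k\ge1-1/\kappa(x^k)\to1$. □

Intermediate kernels come arbitrarily close to the second limit.

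**Theorem 3.** *Suppose that the kernel is not steep, $s_k=1/L$, and $f\ge\sigma\operatorname{dist}(\cdot,S)^2$ at the iterates. Let $0<\epsilon<f(e)$ and $\Delta_0=\min_{u\in S}D(u,e)$. Then the PG-algorithm reaches $f\le\epsilon$ within*

$$\left\lceil\frac{2\rho}{\rho-n}\cdot\frac L\sigma\cdot\kappa\Big(\sqrt{\tfrac{2\epsilon}{nL}}\Big)\log\frac{L\Delta_0}\epsilon\right\rceil$$

*iterations.*

*Proof.* Put $\Delta_k=\min_{u\in S}D(u,x^k)$ and $d_k=\operatorname{dist}(x^k,S)$. Let $w$ be the projection of $x^k$ on $S$, and put $y_l=|x_l^k-w_l|$. The concave function $\psi'$ is subadditive, so

$$\Delta_k\le Q(w,x^k)\le\sum_ly_l\psi'(y_l)\le2d_k^2\,\kappa(d_k/\sqrt n).$$

For the last step, the terms with $y_l\ge d_k/\sqrt n$ sum to at most $d_k^2\kappa(d_k/\sqrt n)$, and so do the others.

While $f(x^k)>\epsilon$, we have $\epsilon<Ld_k^2/2\le L\Delta_k$. Hence

$$\Delta_{k+1}\overset{(6)}{\le}\Delta_k-\frac{(\rho-n)\sigma}{\rho L}d_k^2\le\Big(1-\frac{(\rho-n)\sigma}{2\rho L\,\kappa(\sqrt{2\epsilon/(nL)})}\Big)\Delta_k ,$$

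and the bound follows. □

The intermediate kernel with

$$\psi'(y)=y+y\log(1+1/y)$$

thus needs $\mathcal O(\log^2(1/\epsilon))$ iterations on every consistent least squares problem, and its limit lies in the relative interior of $S$.

The extra logarithm can be replaced by a factor that grows as slowly as we wish. Take

$$\psi'(y)=y+\sum_i\frac{\delta_iy}{\delta_i+y},\qquad 0<\delta_{i+1}\le\delta_i/2 .$$

This kernel is intermediate, and $\kappa(y)\le3+\#\{i:\delta_i\ge y\}$.

Theorems 1–3 and Proposition 2 also give a dichotomy. With $s_k=1/L$, every kernel in (A4) has exactly one of two properties on consistent least squares problems: the PG-algorithm always reaches $f\le\epsilon$ in $\mathcal O(\log(1/\epsilon))$ iterations, or its limit always has maximal support.

### 2.6 Size of the positive entries

Theorem 1 does not say how far the limit is from the boundary. For a power kernel its proof can be made quantitative.

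**Theorem 4.** *Let $\psi'(y)=y+\sqrt y$, and let $u\in S$ have $u_j>0$. Suppose (A6) holds on $\mathcal B_u$ with constants $\sigma$ and $q$. Put*

$$\Lambda=\max\{2,\ \rho,\ q,\ \|u\|,\ 1/u_j,\ \log(f(e)/\sigma)\}.$$

*Then $\bar x_j\ge\Lambda^{-Cn}$ for an absolute constant $C$.*

*Proof.* Here $\kappa\le2\psi''$. For scalars $y\ne b$ with maximum $m$, both $2D(b,y)$ and $(\Omega(y)-\Omega(b))^2$ are at least $\psi''(m)(y-b)^2$. By (9), $Q(b,y)\le2\psi''(m)(y-b)^2$. Hence

$$Q(x^k,\bar x)\le4D_k,\qquad D_k\le2R_k^2. \tag{20}$$

Let $\eta=\Lambda^{-N}$, where $N\ge2$ is a large absolute constant. Write $A\lesssim B$ if $A\le\Lambda^{C_0}B$ for an absolute constant $C_0$ independent of $N$. Then $n$, $\Gamma$ and the norms of all points of $\mathcal B_u$ are $\lesssim1$.

Suppose $\bar x_j\le\eta^{4n}$. One of the $n$ intervals $(\eta^{4m},\eta^{4m-4}]$, $m=1,\dots,n$, contains no entry of $\bar x$. For that $m$, put $\delta=\eta^{4m-2}\in[\eta^{4n},\eta^2]$. Each entry of $\bar x$ is either *small* (at most $\eta^2\delta$) or *large* (greater than $\delta/\eta^2$), and $\bar x_j$ is small.

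Consider (14) at any index with $D_k\le\delta^{3/2}$. For a large entry, $\kappa(\bar x_l)\le2\eta/\sqrt\delta$, so

$$(\psi'(x_l^k)-\psi'(\bar x_l))^2\overset{(9)}{\le}\kappa(\bar x_l)\,Q(x^k,\bar x)\overset{(20)}{\le}8\eta\delta .$$

A small entry contributes at least $u_l\psi'(x_l^k)-u_l\psi'(\bar x_l)-\bar x_l\psi'(x_l^k)$, where $\bar x_l\le\psi'(\bar x_l)\le2\eta\sqrt\delta$. Therefore

$$\psi'(x_j^k)+\sum_{i\ge k}\frac{t_i}{x_j^{i+1}}\lesssim\sqrt{\eta\delta}.$$

It follows that $x_j^k\lesssim\eta\delta$ and $T_k\lesssim(\eta\delta)^{3/2}$ at all such indices.

Now let $k$ be the last index with $D_k>\delta^{3/2}$. It exists because $D_0\ge\frac12(1-\bar x_j)^2\ge\frac18$. Put $y=x_j^{k+1}$. By (3) and (8), $t_k/y\le\psi'(y)+\sqrt{2\rho t_k}$, so

$$t_k\le2y\psi'(y)+2\rho y^2\lesssim(\eta\delta)^{3/2}.$$

Since $R_k^2>\delta^{3/2}/2$ by (20), we obtain $T_k=t_k+T_{k+1}\lesssim\eta^{3/2}R_k^2$.

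For large $N$, (11) shows that each step from $k$ on changes $R$ by at most $R_k/4$. So some $k'>k$ has $R_k/4\le R_{k'}\le R_k/2$. By (13), $\operatorname{dist}(x^{k'},S)\gtrsim\delta^3\ge\Lambda^{-12nN}$. Hence

$$\begin{aligned}
\Lambda^{3N/2}&\overset{(12)}{\lesssim}\phi(e)-\phi(x^{k'})\\
&\overset{(A6)}{\le}\rho\log\frac{f(e)}\sigma-\rho q\log\operatorname{dist}(x^{k'},S)+\sum_l\log x_l^{k'}\ \lesssim\ N .
\end{aligned}$$

As $\Lambda\ge2$, this fails for a sufficiently large absolute $N$. □

For comparison, take $f(x)=\frac12(x_1+a(x_2-\frac12))^2$ with $0<a\le\frac12$. Entropic mirror descent started at $e$ preserves $x_2=x_1^a$, so its limit has $x_1\le2^{-1/a}$. Theorem 4 applies with $\rho=4$, $u=(\frac a2,0)$, $q=2$ and $\sigma=a^2/2$, and gives $\bar x_1\ge a^{\mathcal O(1)}$. We do not know whether the exponential dependence on $n$ is necessary.

## 3 Semidefinite constraints

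Now let the variable be a symmetric $n\times n$ matrix $X\succeq0$, with the trace inner product and the Frobenius norm. Put $h(X)=-\log\det X$ and

$$D(U,X)=\operatorname{tr}\big(\psi(U)-\psi(X)-\psi'(X)(U-X)\big),$$

where scalar functions act on eigenvalues. Starting from $X^0=I$, the step (3) becomes

$$\psi'(X^+)-t(X^+)^{-1}=\psi'(X)-s\nabla f(X).$$

It is solved by one eigendecomposition of the right side.

**Theorem 5.** *Suppose (A1)–(A6) hold in this setting and the kernel is intermediate. Then $X^k$ converges to a solution $\bar X$ whose range contains the range of every solution.*

*Proof.* If $X=\sum_i\lambda_iv_iv_i^T$ and $Y=\sum_l\mu_lw_lw_l^T$ are spectral decompositions, then for scalar functions $a$ and $b$,

$$\operatorname{tr}\big(a(X)b(Y)\big)=\sum_{i,l}(v_i^Tw_l)^2a(\lambda_i)b(\mu_l).$$

So $\|X-Y\|^2$, $D(X,Y)$, $Q(X,Y)$ and $\|\Omega(X)-\Omega(Y)\|^2$ are sums of their scalar counterparts, all with the same nonnegative weights. Consequently (4), (10) and (16) remain valid. The identity (5) is algebraic, and $D$ is continuous on the closed cone.

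The proofs of Lemmas 1–3 and Proposition 1 therefore apply, with $\operatorname{tr}(U(X^+)^{-1})$ in place of $\sum_ju_j/x_j^+$. The proof of Theorem 1 also applies, once we have the analogue of Lemma 4.

Suppose the range of some $U\in S$ is not contained in that of $\bar X$. Let $P$ be the orthogonal projector on $\ker\bar X$. Then $PUP\ne0$, so it has a unit eigenvector $v\in\ker\bar X$ with eigenvalue $\beta=v^TUv>0$. Since $U\preceq\operatorname{tr}(UX^{-1})X$ for $X\succ0$,

$$\operatorname{tr}(UX^{-1})\ge\beta/(v^TXv). \tag{21}$$

Put $E=\psi'(X^k)-\psi'(\bar X)$. For eigenpairs $(\lambda_i,v_i)$ of $\bar X$ and $(\mu_l,w_l)$ of $X^k$,

$$v_i^TEw_l=(\psi'(\mu_l)-\psi'(\lambda_i))\,v_i^Tw_l .$$

Applying (9) for each $\lambda_i>0$ gives $\|(I-P)E\|=\mathcal O(\|X^k-\bar X\|)$. Hence $\|E-PEP\|=\mathcal O(\sqrt{D_k})$, and

$$\begin{aligned}
\operatorname{tr}\big(E(U-\bar X)\big)&=\operatorname{tr}\big(\psi'(X^k)PUP\big)+\mathcal O(\sqrt{D_k})\\
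&\ge\beta\,v^T\psi'(X^k)v-\mathcal O(\sqrt{D_k}).
\end{aligned}$$

With (21), the matrix form of (14) yields

$$v^T\psi'(X^k)v+\sum_{i\ge k}\frac{t_i}{v^TX^{i+1}v}\le C\sqrt{D_k}. \tag{22}$$

For all $\delta>0$ and $\mu\ge0$ we have $\mu\le\psi'(\mu)/\kappa(\delta)+\mu^2/\delta$. Also $\|X^kv\|^2=\|(X^k-\bar X)v\|^2\le2D_k$. Thus

$$v^TX^kv\le\frac{C\sqrt{D_k}}{\kappa(\delta)}+\frac{2D_k}\delta .$$

Since $\kappa(0+)=\infty$, this shows $v^TX^kv=o(\sqrt{D_k})$. As in Lemma 4, (22) now gives $T_k=o(D_k)$. □

The error bound (A6) holds for $f(X)=\frac12\|\mathcal A(X)-b\|^2$, because both $f$ and the cone are semialgebraic. So the algorithm converges to a solution of maximal rank for every feasible system $\mathcal A(X)=b$, $X\succeq0$, with no constraint qualification. Such a solution determines the smallest face of the cone containing the feasible set. See [16] for a path-following approach to the same goal.

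## References

[1] Alvarez, F., Bolte, J., Brahic, O.: *Hessian Riemannian gradient flows in convex programming.* SIAM J. Control Optim. 43, 477–501 (2004).

[2] Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P.: *The rate of convergence of Bregman proximal methods: local geometry versus regularity versus sharpness.* SIAM J. Optim. 34, 2440–2471 (2024).

[3] Bauschke, H.H., Bolte, J., Teboulle, M.: *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications.* Math. Oper. Res. 42, 330–348 (2017).

[4] Bochnak, J., Coste, M., Roy, M.-F.: *Real Algebraic Geometry.* Springer (1998).

[5] Cabot, A.: *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization.* SIAM J. Optim. 15, 555–572 (2005).

[6] Chen, G., Teboulle, M.: *Convergence analysis of a proximal-like minimization algorithm using Bregman functions.* SIAM J. Optim. 3, 538–543 (1993).

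[7] Chen, H., Fan, J., So, A.M.-C.: *A unified framework for iterate convergence of Bregman proximal methods.* arXiv:2608.05536 (2026).

[8] Freund, R.M., Roundy, R., Todd, M.J.: *Identifying the set of always-active constraints in a system of linear inequalities by a single linear program.* Working paper, MIT Sloan School of Management (1985).

[9] Goldman, A.J., Tucker, A.W.: *Theory of linear programming.* In: Linear Inequalities and Related Systems, 53–97. Princeton University Press (1956).

[10] Güler, O., Ye, Y.: *Convergence behavior of interior-point algorithms.* Math. Program. 60, 215–228 (1993).

[11] Hoffman, A.J.: *On approximate solutions of systems of linear inequalities.* J. Res. Nat. Bur. Standards 49, 263–265 (1952).

[12] Iusem, A.N., Svaiter, B.F., da Cruz Neto, J.X.: *Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds.* SIAM J. Control Optim. 37, 566–588 (1999).

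[13] Lu, H., Yang, J.: *On the geometry and refined rate of primal-dual hybrid gradient for linear programming.* arXiv:2307.03664 (2023).

[14] Nesterov, Y.: *Introductory Lectures on Convex Optimization.* Kluwer (2004).

[15] Skajaa, A.: Untitled manuscript on a first order potential reduction algorithm (August 2012).

[16] Sremac, S., Woerdeman, H., Wolkowicz, H.: *Complete facial reduction in one step for spectrahedra.* arXiv:1710.07410 (2017).

[17] Ye, Y.: *On a first-order potential reduction algorithm for linear programming.* Manuscript, Stanford University (2015).
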